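# THIRD-ORDER OPTIMAL AND MINIMAX SEQUENTIAL SELECTION AMONG THREE OR MORE NORMAL MEANS WITH KNOWN VARIANCE

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Let $\Pi_1,\ldots,\Pi_k$ $(k\ge3)$ be normal populations with unknown means $\mu=(\mu_1,\ldots,\mu_k)$ and a known common variance, scaled to be 1. Order the means as $\mu_{[1]}\le\cdots\le\mu_{[k]}$, where $[k]$ labels a population with the largest mean. A procedure takes one observation at a time, from a population chosen in the light of the earlier data, and ends by selecting a population $\Pi_D$. Given $\delta>0$ and $P^*<1$, there are two standard requirements on the probability of correct selection (PCS):

(PCS1) $\quad P_\mu(D=[k])\ge P^*$ for all $\mu$ with $\mu_{[k]}-\mu_{[k-1]}\ge\delta$,

(PCS2) $\quad P_\mu(\mu_D>\mu_{[k]}-\delta)\ge P^*$ for all $\mu$.

The first is Bechhofer's [1]. The second, which implies it, is due to Fabian [7] and Kao and Lai [14]. If $H$ observations are taken in all, $E_\mu H$ is the average sample number (ASN). Put $L=-\log(1-P^*)$, and let $P^*\to1$ with $k$ and $\delta$ fixed.

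Jennison, Johnstone and Turnbull [12] (JJT below) studied adaptive elimination procedures for PCS1. With $\Delta_j=\mu_{[k]}-\mu_j+\delta$, let

$$f_\delta(\mu)=\min\Big\{a+\sum_{j\ne[k]}d_j:\ a,d_j>0,\ \frac1a+\frac1{d_j}=\frac{\Delta_j^2}{2}\ \ (j\neq[k])\Big\}.\tag{1.1}$$

Their Theorems 3.2 and 3.4 show that $f_\delta(\mu)$ is an asymptotic lower bound for $\mathrm{ASN}/L$ in that class, and that it is attained when the best population is unique. They also point out the difficulty caused by tied and nearly tied means.

The first-order theory has since been extended by Chan and Lai [2], Garivier and Kaufmann [8, 9], and Degenne and Serré [4]. The results of Degenne and Koolen [3] show that $f_\delta(\mu)$ is the optimal constant among all PCS2 procedures, ties included. Upper bounds with explicit remainders are given by Jourdan, Degenne and Kaufmann [13] and by Poiani, Bernasconi and Celli [18]. For two populations the worst-case problem is essentially that of Kiefer and Weiss [16], where a term of order $L^{1/2}$ is classical; see Huffman [11].

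Here we determine the least ASN under PCS2 up to a power of $\log L$. Let $a$ and $d_j$ attain the minimum in (1.1), and put

$$b=\max_{j\ne[k]}d_j,\qquad K=b\delta+\frac1a\sum_{j\ne[k]}d_j^2\Delta_j,\qquad \rho=\frac1{b^4}\Big(a^3+\sum_{j\ne[k]}d_j^3\Big).\tag{1.2}$$

Suppose $m\ge1$ populations share the largest mean, and let $e_m$ be the expected maximum of $m$ independent standard normal variables. For each fixed $\mu$ the least ASN is, to this accuracy,

$$f_\delta(\mu)L-e_mKb^{1/2}L^{1/2}-\tfrac12\Gamma e_mK^{5/3}\rho^{-2/3}b^{-1/2}L^{1/6}.\tag{1.3}$$

The absolute constant $\Gamma>0$ is defined by an optimal stopping problem in Section 2.1. One procedure, which uses no knowledge of $\mu$, attains (1.3) at every fixed $\mu$ (Theorem 3.6). The same procedure minimizes the maximum ASN over all of $\mathbb R^k$ to the same accuracy, and the minimax value is (1.3) at equal means (Theorem 3.7).

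Formula (1.3) is a special case of one that holds uniformly over configurations of bounded range, including near ties (Theorems 3.3 and 3.6). No single procedure attains the uniform formula: near a tie, a loss of order $L^{1/2}$ is unavoidable (Theorem 3.8).

The exponents arise as follows. The selected population needs about $aL$ observations and a tied rival only $bL<aL$. The choice between them can therefore wait until each has $bL$, which saves order $L^{1/2}$. A further $x$ observations on a rival cost only $\rho x^2/L$, because the selected population then needs fewer. In a close contest they are worth about $x^{1/2}$. Taking $x$ of order $L^{2/3}$ gains $L^{1/3}$, and the contest is this close with probability of order $L^{-1/6}$. Section II finds the best use of these extra observations, and Section III applies it to the selection problem.

Section II adapts the index of Gittins [10], the argument of Weber [20] (see also [5]), and the representation of El Karoui and Meziou [6]. Steering the last observations so that all comparisons end together is an idea from the sequential design of experiments, due to Keener [15] and Lalley and Lorden [17]. The pilot sample and the likelihood ratio method for the lower bound follow JJT.

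Our procedures satisfy both PCS requirements, but our lower bounds are for PCS2 only. We have not optimized the power of $\log L$, and we have no closed form for $\Gamma$.

## II. SELECTION AMONG RANDOM WALKS WITH A QUADRATIC COST

Throughout, $\Lambda=L+O(\log L)$ is a threshold, chosen separately in Sections 3.2 and 3.3. Put

$$\ell=\log\Lambda,\qquad T=\lceil\ell\Lambda^{2/3}\rceil .$$

We write $\tilde O(x)$ for a quantity whose absolute value, for large $\Lambda$, is at most $x$ times a fixed power of $\ell$. Positive constants $c$ and $C$ may change from line to line.

### 2.1 *An Optimal Stopping Problem*

For a standard Brownian motion $W$ define

$$V(g)=\sup_\tau E\{g-W(\tau)-\tau^2\}^+,$$

the supremum being over bounded stopping times.

LEMMA 2.1. *There is a random variable $\zeta$ such that $V(g)=E(g-\zeta)^+$ for all $g$. It satisfies $E\zeta=0$, $\zeta\le6$ and $P(\zeta\le -x)\le Ce^{-2x}$. Its variance*

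$$\Gamma=2\int_{-\infty}^\infty\{V(g)-g^+\}\,dg$$

*is positive and finite.*

*Proof.* The function $V$ is convex and nondecreasing, and $V(g)\ge g^+$. The variable $\Xi=\sup_t\{-W(t)-t\}$ is exponential with mean $1/2$, so

$$E(\Xi+y)^+\le\tfrac12e^{2y}\quad\text{for all }y.\tag{2.1}$$

Since $t^2\ge t-1/4$, this gives $V(g)\le Ce^{2g}$.

Now let $g\ge6$. Write $Z(t)=W(t)+t^2$ and $\sigma=\tau\wedge1$. Given the path up to time 1, the mean of $\sup_{t\ge1}\{Z(1)-Z(t)\}$ is at most $1/2$. Also $P(\tau>1)\le E\sigma^2$. Hence

$$E\{g-Z(\tau)\}^+\le E\{g-Z(\sigma)\}^++\tfrac12E\sigma^2=g-\tfrac12E\sigma^2+E\{Z(\sigma)-g\}^+ .$$

We have $\{Z(\sigma)-g\}^+\le\{W(\sigma)-5\}^+\le W(\sigma)^4/125$. The martingale $W^4-6tW^2+3t^2$ and the Cauchy–Schwarz inequality give $EW(\sigma)^4\le36E\sigma^2$. Thus $V(g)=g$ for $g\ge6$.

It follows that the right derivative of $V$ is a distribution function, and a variable with this distribution has the stated properties. It is nondegenerate because $V(0)>0$. ∎

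### 2.2 *An Index Rule*

Let $Y(t)$, $0\le t\le T$, be a random walk from 0 with standard normal steps. For $\theta>0$ put $Z(t)=Y(t)+\theta t^2$ and $r=\theta^{-1/3}$.

We choose constants $\kappa_t\ge0$ by backward induction, starting from $\kappa_T=0$, so that

$$G(t)=Z(t)+\kappa_t,\qquad Q(t)=\min_{t\le u\le T}G(u)$$

satisfy $E\{Q(t)-Z(t)\}=0$. To see that this is possible, write $Q(t)-Z(t)=\min(\kappa_t,U)$, where $U=Q(t+1)-Z(t)$. The variable $U$ is independent of the walk up to time $t$, is unbounded above, and has mean $\theta(2t+1)>0$. So exactly one $\kappa_t\ge0$ gives mean zero.

Let $Q=Q(0)$ and $M(t)=E\{Q\mid Y(0),\ldots,Y(t)\}$. Then $M$ is a martingale with $M(0)=0$ and $M(T)=Q$.

LEMMA 2.2. (i) *$M(t)\le Z(t)$, with equality when $G(t)=\min_{u\le t}G(u)$.*

(ii) *$\min_{u\le t}Y(u)-T^{1/2}\le M(t)\le\kappa_0\le6r$.*

(iii) *Suppose $c\le\theta\Lambda\le C$ and $\Lambda$ is large. For independent copies $Q_j$ of $Q$ and $\zeta_j$ of $\zeta$, and any constants $v_1,\ldots,v_m$,*

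$$\big|E\max_j(v_j+Q_j)-E\max_j(v_j+r\zeta_j)\big|\le2m.$$

*Proof.* We have $Q\le Q(t)$, with equality in the case described, and $Q(t)$ has conditional mean $Z(t)$. This proves (i). The first inequality in (ii) follows from $Q\ge\min_uY(u)$ and $E\max_{t\le T}W(t)\le T^{1/2}$. The second follows from $Q\le G(0)=\kappa_0$.

Embed $Y$ in $W$ and define $Z(t)=W(t)+\theta t^2$ for all real $t\geq0$. By scaling, $rV(g/r)=\sup_\tau E\{g-Z(\tau)\}^+$. For any integer-valued stopping time $\sigma\le T$, part (i) and Jensen's inequality give

$$E\{g-Z(\sigma)\}^+\le E(g-Q)^+.\tag{2.2}$$

Let $\sigma$ be the first time at which $G\le g$, or $T$ if there is none. The event $\{Q\le g\}$ is known at time $\sigma$, and on it $M(\sigma)=Z(\sigma)$. So equality holds in (2.2) for this $\sigma$, and therefore $E(g-Q)^+\le rV(g/r)$.

Taking $g=6r$ shows that $Q\le6r$ almost surely. As $Q=\min\{\kappa_0,Q(1)\}$ and $Q(1)$ is unbounded above, $\kappa_0\le6r$. This completes (ii).

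For $g\ge6r$, both $E(g-Q)^+$ and $rV(g/r)$ equal $g$. For $g<6r$ and any bounded $\tau$, take $\sigma=\lceil\tau\rceil\wedge T$. Then $E|Z(\sigma)-Z(\tau\wedge T)|\le1+2\theta T$, and so

$$E\{g-Z(\tau)\}^+\le E(g-Q)^++1+2\theta T+E\sup_{t\ge T}\{6r-Z(t)\}^+ .$$

By scaling, (2.1), and the bound $t^2-t\ge t^2/2$ for $t\ge2$, the last term is at most $r\exp(12-T^2/r^4)$. This tends to zero, as does $\theta T$. Thus $|E(g-Q)^+-E(g-r\zeta)^+|\le2$ for all $g$.

Finally, $E\max(v+Q,y)=v+E(y-v-Q)^+$, and likewise for $r\zeta$. Replacing the $Q_j$ one at a time gives (iii). ∎

Now take several independent walks $Y_j$. Suppose they are advanced one step at a time, by any rule based on the steps already seen and on independent information, and that the total number of steps is bounded. The number $x_j$ of steps made by walk $j$ is a stopping time for that walk when the other walks are regarded as known. Optional sampling gives

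$$EY_j(x_j)=EM_j(x_j)=0,\qquad E(Q_j\mid\text{all steps seen})=M_j(x_j).\tag{2.3}$$

*Index Rule.* Give walk $j$ a starting value $v_j$. After $x_j$ steps its score is $v_j+\min_{t\le x_j}G_j(t)$. The leader is the walk with the highest score, ties going to the lowest label. If the leader has made $T$ steps, stop and declare it the winner $D$. Otherwise advance it by one step.

LEMMA 2.3. *For every realization of the steps, the winner maximizes $v_j+Q_j$. If the steps are standard normal, then*

$$E\Big\{v_D-\sum_{j\ne D}Z_j(x_j)\Big\}=E\max_j(v_j+Q_j).$$

*Proof.* The winner's final score is $v_D+Q_D$, and the score of walk $j$ is never below $v_j+Q_j$. This proves the first statement.

A walk loses the lead only when its score falls. Each $j\ne D$ is therefore left at a time when $G_j$ is at its running minimum, so $Z_j(x_j)=M_j(x_j)$. By (2.3), the left side equals $E\{v_D+M_D(T)\}=E(v_D+Q_D)$. ∎

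## III. SELECTION PROCEDURES WITH ADAPTIVE SAMPLING

### 3.1 *General Form of the Sample Size*

Fix $R>0$ and let $\mathcal B=\{\mu:\mu_{[k]}-\mu_{[1]}\le R\}$. Unless otherwise stated, $\mu$ lies in $\mathcal B$ and may vary with $P^*$, and all bounds are uniform over $\mathcal B$.

*First-Order Costs.* For a vector $\Delta$ of $k-1$ positive gaps and $y>2/\min\Delta_j^2$, put

$$\chi(y,\Delta_j)=\Big(\frac{\Delta_j^2}{2}-\frac1y\Big)^{-1},\qquad \phi(y,\Delta)=y+\sum_j\chi(y,\Delta_j).$$

Let $\Delta^{(i)}=(\mu_i-\mu_j+\delta)_{j\ne i}$ and $f_i=\min_y\phi(y,\Delta^{(i)})$, with $f_i=\infty$ if some gap is not positive. Thus $f=f_{[k]}$ is $f_\delta(\mu)$, the minimizer for $i=[k]$ is $a$, and $d_j=\chi(a,\Delta_j)$.

The derivatives of $\chi$ are $-\chi^2/y^2$ in $y$ and $-\chi^2\Delta_j$ in $\Delta_j$. It follows that $\phi$ is strictly convex in $y$, and that

$$a^2=\sum_{j\ne[k]}d_j^2,\qquad \tfrac12\phi_{yy}(a,\Delta)=\rho\,(b/a)^4.\tag{3.1}$$

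By the implicit function theorem, the minimizer is a smooth symmetric function of the gaps. Hence $a,b,K,\rho$ are Lipschitz on $\mathcal B$. They are bounded away from zero there, and so is $a-b$, because $k\ge3$. Taking $y=4/\delta^2$ shows that $d_j<a<f\le4k/\delta^2$ for all $\mu\in\mathbb R^k$.

The minimum of $\phi$ decreases in each gap and is homogeneous of degree $-2$. After exchanging the labels $i$ and $[k]$, each gap in $\Delta^{(i)}$ is smaller than its counterpart in $\Delta^{([k])}$ by at least $\mu_{[k]}-\mu_i$. Therefore

$$f_i-f\ge c\,(\mu_{[k]}-\mu_i).\tag{3.2}$$

Let $\xi_j$ be standard normal variables and $\zeta_j$ copies of $\zeta$, all independent. The uniform approximation to the least ASN is

$$\Psi(\mu)=E\min_{1\le j\le k}\Big[Lf_j-K\big\{(bL)^{1/2}\xi_j+(KL/\rho)^{1/3}\zeta_j\big\}\Big].\tag{3.3}$$

For a set $I$ of populations define

$$F_I(o)=E\max_{j\in I}\big\{o_j+(bL)^{1/2}\xi_j+(KL/\rho)^{1/3}\zeta_j\big\},$$

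and let $I(\mu)=\{j:\mu_{[k]}-\mu_j\le\ell^3\Lambda^{-1/2}\}$. By (3.2) and the tail bounds for $\xi_j$ and $\zeta_j$,

$$\Psi(\mu)=fL-KF_{I(\mu)}(o)+O(1),\qquad\text{where }o_j=-L(f_j-f)/K.\tag{3.4}$$

*Comparison Rule.* Let $X_{jp}$ be the $p$th observation on $\Pi_j$. Write $n_j$ for the current sample size and $\bar X_j$ for the current sample mean. Say that $\Pi_i$ *beats* $\Pi_j$ if $n_i,n_j\ge1$ and

$$\bar X_i-\bar X_j+\delta\ge\{2\Lambda(1/n_i+1/n_j)\}^{1/2}.\tag{3.5}$$

This is the boundary of Schwarz [19] used by JJT.

If $\Pi_D$ beats every other population, define

$$\bar\Delta_j=\bar X_D-\bar X_j+\delta,\qquad w_j=n_j-\Lambda\chi(n_D/\Lambda,\bar\Delta_j)\ge0,$$

$$w=\sum_{j\ne D}w_j,\qquad z=(b/a)^2(a\Lambda-n_D).$$

Put $S_j(n)=\sum_{p\le n}(X_{jp}-\mu_j)$. Let $\Omega$ be the event that

$$|S_j(n')-S_j(n)|\le\ell\,(n'-n)^{1/2}\quad\text{for all $j$ and }0\le n<n'\le\Lambda^2.$$

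Call an event *negligible* if its probability tends to zero faster than every power of $\Lambda$. A union bound shows that the complement of $\Omega$ is negligible.

LEMMA 3.1. *There are bounded constants $B_j$, depending only on $\mu$ and $\delta$, with the following property. Suppose that $\Omega$ occurs, that $\Pi_D$ beats every other population, and that $n_j=O(\Lambda)$ and $\Lambda/n_j=\tilde O(1)$ for all $j$. Suppose also that*

$$\mu_{[k]}-\mu_D=\tilde O(\Lambda^{-1/2}),\qquad z=\tilde O(\Lambda^{3/4}),\qquad w=\tilde O(\Lambda^{1/2}).$$

*Then*

$$\sum_jn_j=f_D\Lambda+\sum_jB_jS_j(n_j)-KS_D(n_D)+\frac{\rho z^2}{\Lambda}+w+\tilde O\big(1+|z|\Lambda^{-1/2}\big).\tag{3.6}$$

*Moreover, each $j\ne D$ with $\mu_{[k]}-\mu_j=\tilde O(\Lambda^{-1/2})$ has*

$$n_j=b\Lambda+z+\tilde O(\Lambda^{1/2}).\tag{3.7}$$

*Proof.* Take $B_j=d_j\Delta_j$ for $j\ne[k]$ and $B_{[k]}=b\delta$. Suppose first that $D=[k]$. On $\Omega$,

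$$\bar\Delta_j-\Delta_j=S_D(n_D)/n_D-S_j(n_j)/n_j=\tilde O(\Lambda^{-1/2}).$$

Expanding $\chi$ to first order gives $n_j=d_j\Lambda+(d_j/b)^2z+\tilde O(\Lambda^{1/2})$, which implies (3.7). It also gives

$$\Lambda(\bar\Delta_j-\Delta_j)=S_D(n_D)/a-S_j(n_j)/d_j+\tilde O(1+|z|\Lambda^{-1/2}).$$

Now $\sum n_j=\Lambda\phi(n_D/\Lambda,\bar\Delta)+w$. Expand $\phi$ about $(a,\Delta)$, where $\phi_y=0$. By (3.1),

$$\Lambda\phi(n_D/\Lambda,\bar\Delta)=f\Lambda-\sum_{j\ne D}d_j^2\Delta_j\,\Lambda(\bar\Delta_j-\Delta_j)+\frac{\rho z^2}\Lambda+\tilde O\Big(1+\frac{|z|}{\Lambda^{1/2}}+\frac{|z|^3}{\Lambda^2}\Big).$$

The last error term is $\tilde O(|z|\Lambda^{-1/2})$. Substitution gives (3.6).

If $D\ne[k]$, expand instead about $\Delta^{(D)}$ and its minimizer. After exchanging the labels $D$ and $[k]$, the gaps differ from those above by $\tilde O(\Lambda^{-1/2})$. So do all the coefficients, and $B_D=b\delta+\tilde O(\Lambda^{-1/2})$. We keep the leading term $f_D\Lambda$ and restore the original coefficients elsewhere. This moves $z$ by $\tilde O(\Lambda^{1/2})$, and all resulting changes fall within the stated errors. ∎

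### 3.2 *An Asymptotic Lower Bound for the Average Sample Number*

Consider any procedure, possibly randomized, that satisfies PCS2. In this section $\Lambda=L-6\log L$. Cut the procedure off, with no selection, if it has not stopped after $\lceil8k\Lambda/\delta^2\rceil$ observations. This can only reduce the ASN. The symbols $H$ and $n_j$ now refer to the final sample sizes of the shortened procedure.

LEMMA 3.2. *The probability that $\Omega$ occurs and a population is selected which fails to beat some other population is $O(L^{-3})$.*

*Proof.* Suppose $\Pi_i$ is selected and does not beat $\Pi_j$. Then there are $\lambda_i,\lambda_j$ with $\lambda_j\ge\lambda_i+\delta$ and

$$n_i(\bar X_i-\lambda_i)^2+n_j(\bar X_j-\lambda_j)^2\le2\Lambda,$$

where a term with sample size zero is omitted. On $\Omega$ they may be taken within $CL^{1/2}$ of $\mu_{[k]}$.

Round $\lambda_i$ down and $\lambda_j$ up to a grid of mesh $1/L$. This changes the sum of squares by $O(1)$ and leaves $O(L^3)$ possible pairs. For each pair, complete the vector $\lambda$ with the other coordinates of $\mu$.

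Under $\lambda$, PCS2 allows $\Pi_i$ to be selected with probability at most $e^{-L}$. On the outcomes assigned to this pair, the likelihood ratio of $\mu$ to $\lambda$ is at most $e^{\Lambda+O(1)}$. Summing over the pairs and over $i,j$ gives $O(L^3e^{\Lambda-L})=O(L^{-3})$. ∎

THEOREM 3.3. *Uniformly over $\mu\in\mathcal B$ and over all procedures satisfying* PCS2,

$$E_\mu H\ge\Psi(\mu)-\tilde O(1).$$

*Proof.* Let $I=I(\mu)$, $\theta=\rho/(K\Lambda)$ and $n_0=\lceil b\Lambda+\ell^p\Lambda^{1/2}\rceil$, where the constant $p$ is fixed below. For $j\in I$ put

$$v_j=S_j(n_0)-\Lambda(f_j-f)/K,\qquad Y_j(t)=S_j(n_0+t)-S_j(n_0),\qquad x_j=(n_j-n_0)^+ .$$

Condition on the first $n_0$ observations from each member of $I$, on all observations from the other populations, and on any randomization. The procedure then becomes a rule for advancing the independent walks $Y_j$.

Number the members of $I$ so that $v_1\ge v_2\ge\cdots$, and omit any terms below that refer to nonexistent members. For $j\le2$ let $M_j$ be the martingale of Section 2.2 for $Y_j$, held constant after time $T$. For $j\ge3$ let $M_j(t)=Y_j(t\wedge T)$. By Lemma 2.2(ii), all the $|M_j|$ are at most $C\ell T^{1/2}$ on $\Omega$. By optional sampling,

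$$\mathcal M=\sum_jB_jS_j(n_j)-K\sum_{j\in I}\{Y_j(x_j)-M_j(x_j)\}$$

has unconditional mean zero.

Let $\omega$ be a sufficiently large constant multiple of $\ell T^{1/2}$. We claim that on $\Omega$, outside the event of Lemma 3.2,

$$H\ge f\Lambda+\mathcal M-K\max_{j\le2}\{v_j+M_j(x_j)\}-K\omega\,1(v_1-v_3\le\omega)-\tilde O(1).\tag{3.8}$$

Since $v_1\ge S_{[k]}(n_0)$, the right side is at most $f\Lambda+O(\ell\Lambda^{1/2})$. We may therefore assume that

$$H\le f\Lambda+\ell^2\Lambda^{1/2}.\tag{3.9}$$

In particular the procedure was not cut off, and $\Pi_D$ beats every other population.

We check the hypotheses of Lemma 3.1. With $\Lambda'=(\Lambda^{1/2}-\ell)^2$, inequality (3.5) on $\Omega$ implies

$$\{2\Lambda'(1/n_D+1/n_j)\}^{1/2}\le\mu_D-\mu_j+\delta\qquad(j\neq D).$$

Hence all $n_j\ge c\Lambda$, and $H\ge\Lambda'\phi(n_D/\Lambda',\Delta^{(D)})\ge\Lambda'f_D$. Comparison with (3.9) gives $f_D-f=O(\ell^2\Lambda^{-1/2})$, so $D\in I$ by (3.2). The same comparison, with the convexity of $\phi$ and its positive second derivative at the minimum, gives $z=\tilde O(\Lambda^{3/4})$. Finally,

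$$w=H-\Lambda\phi(n_D/\Lambda,\bar\Delta)\le H-\Lambda\min_y\phi(y,\bar\Delta)=\tilde O(\Lambda^{1/2}).$$

So Lemma 3.1 applies, with errors that do not depend on $p$. Let $x^*=\max_{j\in I\setminus\{D\}}x_j$, taken as 0 if $I=\{D\}$. For large $p$, (3.7) gives $x^*\le(|z|-\frac12\ell^p\Lambda^{1/2})^+$. Consequently, for large $p$,

$$\rho z^2/\Lambda-\tilde O(|z|\Lambda^{-1/2})\ge K\theta x^{*2}-\tilde O(1),$$

where the error on the left is the one in (3.6). Fix such a $p$.

Since $a-b\ge c$, we have $n_D>n_0$, so $S_D(n_D)=S_D(n_0)+Y_D(x_D)$. Now (3.6) yields

$$H\ge f\Lambda+\mathcal M-K\{v_D+M_D(x_D)+\mathcal E\}-\tilde O(1),\tag{3.10}$$

where

$$\mathcal E=\sum_{j\in I\setminus\{D\}}\{M_j(x_j)-Y_j(x_j)\}-\theta x^{*2}.$$

There are three cases.

(1) If $x^*>T$, then $\mathcal E\le C\ell\,(x^*)^{1/2}-\theta x^{*2}\le0$, because $\theta T^{3/2}\ge c\ell^{3/2}$.

(2) If $x^*\le T$ and $D\le2$, the terms with $j\ge3$ vanish. The remaining term is at most $\theta x_j^2$ by Lemma 2.2(i), so again $\mathcal E\le0$.

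(3) If $x^*\le T$ and $D\ge3$, then $\mathcal E\le C\ell T^{1/2}$.

For $D\le2$ the claim follows at once from (3.10). For $D\ge3$ it follows from

$$v_D+M_D(x_D)+\mathcal E\le v_1+M_1(x_1)+\omega-(v_1-v_3).$$

Now take expectations in (3.8). Its right side has second moment $O(\Lambda^2)$, so the exceptional events contribute $O(1)$. Before ordering, the $v_j$ are independent normal variables with variance $n_0$. Therefore

$$\omega P(v_1-v_3\le\omega)=O(\omega^3/n_0)=\tilde O(1).$$

By (2.3), Jensen's inequality and Lemma 2.2(iii),

$$E\max_{j\le2}\{v_j+M_j(x_j)\}\le E\max_{j\in I}(v_j+Q_j)\le E\max_{j\in I}(v_j+\theta^{-1/3}\zeta_j)+2k.$$

Since $n_0^{1/2}=(bL)^{1/2}+\tilde O(1)$ and $\Lambda=L+\tilde O(1)$, the theorem follows from (3.4). ∎

### 3.3 *Asymptotically Optimal Procedures*

From now on, except in the proof of Theorem 3.8, $\Lambda$ is the least number at least 3 for which

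$$k(1+8k\Lambda/\delta^2)^2e^{-\Lambda}\le1-P^* .$$

Put $\bar n=\lceil8k\Lambda/\delta^2\rceil$. Procedure $A$ is defined as follows.

*Sampling Rule.*

(1) Take $n_1=\lceil\Lambda/\ell\rceil$ observations from each population. Let $\hat\mu$ be the vector of these pilot means, and let hats denote constants evaluated at $\hat\mu$. The contenders are $J=\{j:\hat\mu_j\ge\max_i\hat\mu_i-\Lambda^{-1/3}\}$. If there is only one, call it $D$ and go to stage 4.

(2) Bring each contender up to $n_0=\max(n_1,\lceil\hat b\Lambda\rceil)$ observations.

(3) Run the index rule on the contenders with parameter $\hat\theta=\hat\rho/(\hat K\Lambda)$. A contender's starting value is the sum of its first $n_0$ observations. Each step is a new observation minus $\max_i\hat\mu_i$. Let $D$ be the winner.

(4) Sample $\Pi_D$ until it has at least $\hat a\Lambda$ observations or beats another contender.

(5) Sample each other population until $\Pi_D$ beats it.

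*Stopping Rule.* Select $\Pi_D$ at the end of stage 5. If at any point more than $\bar n$ observations are requested from one population, instead bring all populations up to $\bar n$ and select the one with the largest sample mean.

We also need a version $A_\mu$ designed for a specified configuration $\mu$, for large $\Lambda$. It uses this vector in place of $\hat\mu$ and takes $J=I(\mu)$. Its starting values are $S_j(n_0)-\Lambda(f_j-f)/K$, and its steps are $X_{jp}-\mu_j$. We evaluate its ASN only at the specified $\mu$.

*Guaranteeing Probability of Correct Selection.* However either procedure ends, the selected population beats all the others, and no sample size exceeds $\bar n$. Whatever the true means, suppose that $\Pi_i$ lies at least $\delta$ below $\Pi_{[k]}$. For fixed $n_i$ and $n_{[k]}$, the normal tail bound shows that $\Pi_i$ beats $\Pi_{[k]}$ with probability at most $e^{-\Lambda}$. The error probability is therefore at most $k\bar n^2e^{-\Lambda}\le1-P^*$. Both procedures satisfy PCS2, and $H\le k\bar n$ always.

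LEMMA 3.4. *For either procedure and large $\Lambda$, the following hold on $\Omega$.*

(i) *The limit $\bar n$ is not reached and $H\le\{f+o(1)\}\Lambda$. For procedure $A$ this is uniform over $\mu\in\mathbb R^k$.*

(ii) *Uniformly over $\mathcal B$, at the end of the experiment $\mu_{[k]}-\mu_D=\tilde O(\Lambda^{-1/2})$, $z=\tilde O(\Lambda^{2/3})$ and $w=\tilde O(1)$.*

*Proof.* Write $\epsilon$ for any quantity that is $\tilde O(\Lambda^{-1/3})$ uniformly over $\mathbb R^k$. After stage 1, all sample means stay within $\tilde O(\Lambda^{-1/2})$ of the true means. Index the $\hat d_j$ after exchanging the labels of $D$ and of the population with the largest $\hat\mu_j$. Since $D\in J$ and the pilot gaps are at least $\delta$, throughout stages 4 and 5 we have

$$\bar\Delta_j^2/2=(1+\epsilon)(1/\hat a+1/\hat d_j).\tag{3.11}$$

If $|J|\ge2$, then $c\le\hat b\le\hat a\le C$. Each contender leaves stage 3 with $(\hat b+\epsilon)\Lambda$ observations, and $\hat d_j=\hat b+\epsilon$ for $j\in J\setminus\{D\}$. By (3.11), $\Pi_D$ can beat a contender only when $n_D\ge(1+\epsilon)\hat a\Lambda$. So stage 4 ends with $n_D=(1+\epsilon)\hat a\Lambda$. If $|J|=1$, it ends with $n_D=\max(n_1,\lceil\hat a\Lambda\rceil)$.

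In both cases, (3.11) and $\hat d_j\le\hat a$ show that $\Pi_j$ is beaten once $n_j\ge(1+\epsilon)\hat d_j\Lambda$. Thus no sample size reaches $\bar n$, and

$$H\le(1+\epsilon)f_\delta(\hat\mu)\Lambda+kn_1+k.$$

By monotonicity and homogeneity, $f_\delta(\hat\mu)=(1+\epsilon)f$. This proves (i), and also the bound on $z$ in (ii).

The bound on $\mu_{[k]}-\mu_D$ is immediate for $A_\mu$. For $A$ we have $[k]\in J$, which settles the case $|J|=1$. Otherwise, on $\Omega$ we have $Q_{[k]}\ge-\tilde O(\Lambda^{1/3})$, while $Q_D\le\kappa_0=O(\Lambda^{1/3})$. By Lemma 2.3, the starting value of $D$ is at least that of $[k]$ minus $\tilde O(\Lambda^{1/3})$. Dividing by $n_0$ gives the bound.

It remains to bound $w$. Since $a-b\ge c$ and $n_1=o(\Lambda)$, no population is beaten by $\Pi_D$ at the start of stage 4. So for each $j\ne D$, the final value of $w_j$ was reached from a negative value by one observation on $\Pi_j$ or $\Pi_D$. That observation changes $\bar\Delta_j$ and $n_D/\Lambda$ by $\tilde O(1/\Lambda)$, in a region where $\chi$ has bounded derivatives. Hence $w_j=\tilde O(1)$. ∎

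Lemma 3.1 therefore applies to both procedures. In particular, uniformly over $\mathcal B$,

$$E_\mu H=fL+\tilde O(L^{1/2}).\tag{3.12}$$

The next lemma sharpens this. In it, $D$ is the population chosen in stages 1–3.

LEMMA 3.5. *Let $I$ be a set of populations whose means are within $\tilde O(\Lambda^{-1/2})$ of $\mu_{[k]}$. Suppose that $J=I$ whenever all pilot means are within $\ell n_1^{-1/2}$ of the true means. Put $o_j=bL(\mu_j-\mu_{[k]})$ for procedure $A$, and $o_j=-L(f_j-f)/K$ for $A_\mu$. Then*

$$E_\mu H\le E(Lf_D+Ko_D;\ J=I)-KF_I(o)+\tilde O(1).$$

*Proof.* If $|I|=1$, then $z=\tilde O(\Lambda^{1/2})$ on $\Omega$, and the result follows from (3.6) and Wald's identity. Suppose $|I|\ge2$. We work on the event that the pilot means are as accurate as stated. Its complement is negligible.

On this event $n_0=bL+\tilde O(L^{1/2})$. After subtracting a common constant, the starting values are

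$$v_j=S_j(n_0)+o_j+\tilde O(1).$$

Let $x_j$ be the number of stage 3 observations on $\Pi_j$, and let $x^*=\max_{j\ne D}x_j$. Put $Y_j(t)=S_j(n_0+t)-S_j(n_0)$ and $\theta=\rho/(K\Lambda)$.

If stage 4 ends because a contender $j$ is beaten, its final sample size is $n_0+x_j$, and (3.7) gives $z=x_j+\tilde O(\Lambda^{1/2})$. Otherwise $z=\tilde O(\Lambda^{1/2})$. So on $\Omega$, (3.6) gives

$$H\le Lf_D+\sum_jB_jS_j(n_j)-KS_D(n_D)+K\theta\sum_{j\in I\setminus\{D\}}x_j^2+\tilde O(1+x^*\Lambda^{-1/2}).$$

By Wald's identity each $S_j(n_j)$ has mean zero, and so does the sum of the centered observations of stages 3 and 4. In taking expectations we may therefore replace $S_D(n_D)$ by $S_D(n_0)-\sum_{j\in I\setminus\{D\}}Y_j(x_j)$.

Let $\hat Y_j$ be the walks actually used in stage 3. Their drifts are $\tilde O(\Lambda^{-1/2})$, and $(\hat\theta-\theta)T^2=\tilde O(1)$. Hence

$$E_\mu H\le E(Lf_D+Ko_D;\ J=I)-KE\mathcal R+\tilde O(1+\Lambda^{-1/2}Ex^*),\tag{3.13}$$

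where

$$\mathcal R=v_D-\sum_{j\in I\setminus\{D\}}\{\hat Y_j(x_j)+\hat\theta x_j^2\}.$$

Condition on stages 1 and 2. We compare the true law of the walks $\hat Y_j(t)$, $t\le T$, with the law under which they have no drift. By Pinsker's inequality, the total variation distance between these laws is $\tilde O(\Lambda^{-1/2}T^{1/2})=\tilde O(\Lambda^{-1/6})$.

Under either law, outside a negligible event, all $|\hat Y_j(t)|\le2\ell T^{1/2}$. In that case Lemmas 2.2(ii) and 2.3 give

$$\mathcal R-\max_jv_j=\tilde O(\Lambda^{1/3}).$$

If in addition the largest $v_j$ exceeds the others by $3\ell T^{1/2}$, the first leader is never displaced. Then $x^*=0$ and $\mathcal R=\max_jv_j$. Under both laws $\mathcal R-\max_jv_j$ has a polynomially bounded second moment, so the negligible event can be ignored.

Given the pilot sample, the $v_j$ are independent normal variables with variance $n_0-n_1\ge c\Lambda$. The two largest are therefore within $3\ell T^{1/2}$ of each other with probability $\tilde O(\Lambda^{-1/6})$. This has two consequences. First,

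$$Ex^*=\tilde O(T\Lambda^{-1/6})=\tilde O(\Lambda^{1/2}).$$

Second, removing the drifts changes $E\mathcal R$ by only

$$\tilde O(\Lambda^{1/3}\cdot\Lambda^{-1/6}\cdot\Lambda^{-1/6})=\tilde O(1).$$

Without drifts, Lemmas 2.3 and 2.2(iii) apply. Since $\hat\theta^{-1/3}=(KL/\rho)^{1/3}+\tilde O(1)$, they give

$$E\mathcal R\ge E\max_{j\in I}\{S_j(n_0)+o_j+(KL/\rho)^{1/3}\zeta_j\}-\tilde O(1).$$

The number $n_0$ is determined by the pilot sample. It is at least a fixed integer $n_->n_1$ of the form $bL-\tilde O(L^{1/2})$. By conditional Jensen's inequality, replacing $n_0$ by $n_-$ does not increase the right side. Thus $E\mathcal R\ge F_I(o)-\tilde O(1)$, and (3.13) completes the proof. ∎

Let $N(\mu)$ be the infimum of $E_\mu H$ over all procedures satisfying PCS2.

THEOREM 3.6. *Let $k\ge3$ and $\delta>0$ be fixed, and let $P^*\to1$.*

(i) *$N(\mu)=\Psi(\mu)+\tilde O(1)$, uniformly over $\mu\in\mathcal B$.*

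(ii) *For each fixed $\mu\in\mathbb R^k$, both $N(\mu)$ and the ASN of procedure $A$ equal* (1.3) *plus $\tilde O(1)$.*

*Proof.* Apply Lemma 3.5 to $A_\mu$, for which $Lf_D+Ko_D=Lf$. With (3.4) and Theorem 3.3, this proves (i).

Now fix $\mu$, and let $I$ be the set of the $m$ populations with the largest mean. For large $\Lambda$ we have $I=I(\mu)$, and Lemma 3.5 applies to $A$ with $f_D=f$ and $o=0$. So both quantities in (ii) equal $fL-KF_I(0)+\tilde O(1)$.

To evaluate $F_I(0)$, put $\eta=(KL/\rho)^{1/3}(bL)^{-1/2}$, which is of order $L^{-1/6}$. The function $y\mapsto E\max_{j\in I}(\xi_j+y_j)$ is a normal convolution of a Lipschitz function, so it has bounded third derivatives. Replacing the $\zeta_j$ by normal variables with the same mean and variance therefore changes $E\max_j(\xi_j+\eta\zeta_j)$ by $O(\eta^3)$. Hence

$$F_I(0)=(bL)^{1/2}\{e_m(1+\Gamma\eta^2)^{1/2}+O(\eta^3)\}=e_m(bL)^{1/2}(1+\tfrac12\Gamma\eta^2)+O(1).$$

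This gives (1.3). ∎

### 3.4 *Minimax and Local Properties*

Put $s=(k-1)^{1/2}$. At equal means, (1.1), (1.2) and (3.1) give

$$b=\frac{2(1+s)}{s\delta^2},\qquad a=sb,\qquad K=(1+s)b\delta,\qquad\rho=\frac{s^2(1+s)}b.$$

For small $\mu$ with $\sum\mu_j=0$, differentiating $\phi$ gives

$$f_j=f_\delta(0)-kb^2\delta\mu_j+O(|\mu|^2).\tag{3.14}$$

THEOREM 3.7. *Let $k\ge3$ and $\delta>0$ be fixed, and let $P^*\to1$. The infimum of $\sup_{\mu\in\mathbb R^k}E_\mu H$ over all procedures satisfying* PCS2 *is*

$$\frac{2(1+s)^2}{\delta^2}L-\frac{2^{3/2}(1+s)^{5/2}e_k}{s^{3/2}\delta^2}L^{1/2}-\frac{2^{5/6}(1+s)^{17/6}\,\Gamma e_k}{s^{19/6}\delta^2}L^{1/6}+\tilde O(1).$$

*The maximum ASN of procedure $A$ has the same expansion.*

*Proof.* The displayed expression is (1.3) at $\mu=0$, which is $\Psi(0)+\tilde O(1)$. The lower bound follows from Theorem 3.3.

For the upper bound let $h=\mu_{[k]}-\mu_{[1]}$. Evaluating $\phi$ at the value of $y$ that is optimal for equal means shows that

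$$f_\delta(\mu)\le f_\delta(0)-c\min(h,1).$$

So for large $L$ the ASN of $A$ is below $\Psi(0)$ when $h\ge1$, by Lemma 3.4(i). By (3.12), the same is true when $\ell^qL^{-1/2}\le h\le1$, for a sufficiently large fixed $q$.

There remains $h\le\ell^qL^{-1/2}$. The procedure is translation invariant, so assume $\sum\mu_j=0$. Lemma 3.5 applies with $I=\{1,\ldots,k\}$. We may evaluate $b,K,\rho$ at equal means and shift $o$ to $o_j=bL\mu_j$, at a cost of $\tilde O(1)$. The function $F_I$ is convex and symmetric, so $F_I(o)\ge F_I(0)$. Using (3.14) and $k=1+s^2$, we obtain

$$E_\mu H\le\Psi(0)-(s^2-s)b^2\delta L\,E(\mu_D;\ J=I)+\tilde O(1).$$

It suffices to prove that $E(\mu_D;J=I)\ge0$. By Chebyshev's sum inequality, this holds if $\mu_i\ge\mu_j$ implies $P(D=i,J=I)\ge P(D=j,J=I)$.

Condition on pilot means $u$ for which $J=I$. By Lemma 2.3, $D$ maximizes the independent continuous variables $v_l+Q_l$. The $l$th of these is stochastically increasing in $u_l$ and in $\mu_l$. Otherwise its law depends only on $n_0$, $\hat\theta$ and $\max u$, which are symmetric in $u$.

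Suppose $u_i\ge u_j$, and let $u'$ be $u$ with these two coordinates exchanged. Put $g(u)=P(D=i\mid u)-P(D=j\mid u)$. Monotonicity in the pilot means gives $g(u)\ge g(u')$. Exchanging $\mu_i$ and $\mu_j$ with $u$ held fixed cannot increase $g(u)$, and by symmetry it turns $g(u)$ into $-g(u')$. Thus $g(u)\ge|g(u')|$.

The density of the pilot means is at least as large at $u$ as at $u'$. Integrating over the pairs $(u,u')$ gives the required inequality. ∎

By (3.12), procedure $A$ is within $\tilde O(L^{1/2})$ of $N(\mu)$ uniformly over $\mathcal B$. The final theorem shows that the exponent $1/2$ cannot be lowered, so the restriction to fixed $\mu$ in Theorem 3.6(ii) is necessary.

THEOREM 3.8. *Let $k\geq3$ and $\mu'=L^{-1/2}(1,-1,0,\ldots,0)$. For any family of procedures satisfying* PCS2, *indexed by $P^*$,*

$$\liminf_{P^*\to1}\ L^{-1/2}\max_{\mu\in\{0,\mu'\}}\{E_\mu H-N(\mu)\}>0.$$

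*Proof.* Suppose the maximum is $o(L^{1/2})$ along a sequence. Apply the proof of Theorem 3.3 at both configurations. Their values of $b$ differ by $O(L^{-1/2})$, so the same $n_0$ can be used for both.

By Theorem 3.6(i), the difference between the two sides of (3.8) has mean $o(L^{1/2})$. Outside the exceptional events this difference is nonnegative. It exceeds $L^{1/2}$ if (3.9) fails. If (3.9) holds, it is at least $K(\max_jv_j-v_D)-\tilde O(L^{1/3})$, by (3.10). So under each configuration, with probability tending to 1, the shortened procedure makes a selection and

$$v_D\ge\max_jv_j-o(L^{1/2}).$$

Let $\Sigma_j$ be the sum of the first $n_0$ observations on $\Pi_j$. By (3.14), up to a common constant and an error $\tilde O(1)$,

$$v_j=\Sigma_j+\beta L\mu_j,\qquad \beta=b\Big(\frac{k}{1+s}-1\Big)>0.$$

The laws of the first $O(L)$ observations on each population under $0$ and under $\mu'$ are mutually contiguous. Hence under $\mu=0$, with probability tending to 1, $D$ maximizes both $\Sigma_j$ and $\Sigma_j+\beta L\mu'_j$ to within $o(L^{1/2})$.

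But under $\mu=0$ the variables $n_0^{-1/2}\Sigma_j$ are independent standard normal. With probability bounded away from zero, the first criterion is maximized by $j=2$ and the second by $j=1$, each with a margin of at least $cL^{1/2}$. This is a contradiction. ∎
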